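# LASSO SCREENING IN LOGARITHMIC TIME FOR ANY DATA DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening tests discard codewords that a lasso solution cannot use. They are observed to work well when the target vector comes from the same source as the codewords. We prove that in fixed dimension this property alone is enough. Fix the dimension $p$ and the regularization $\lambda$, and draw the target and $m$ codewords from an arbitrary distribution on the unit sphere. We give a safe test that keeps $O(1)$ codewords in expectation and, after $O(m\log m)$ preprocessing, yields the exact lasso solution in $O(\log m)$ expected time. For every set of $n$ unit vectors, it solves all $n$ leave-one-out lasso problems in $O(n\log n)$ expected time. No margin or incoherence condition is used. The hidden factor is $(C/\lambda)^{p/2+1}$. The exponent $p/2$ is optimal, unconditionally for the number of codewords kept and under the strong exponential time hypothesis for the solution time.

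***Index Terms***— Lasso, Safe screening, Computational geometry, Lower bounds.

## 1. INTRODUCTION

Let $x,b_1,\dots,b_m$ be unit vectors in $\mathbb R^p$ and let $0<\lambda<1$. The lasso represents the target $x$ in terms of the codewords $b_i$ by solving

$$\min_{w}\ \tfrac12\Big\|x-\sum_{i=1}^m w_ib_i\Big\|^2+\lambda\sum_{i=1}^m|w_i|. \tag{1}$$

A screening test shrinks (1) by finding codewords whose weights must vanish. Xiang and Ramadge [1] designed their dome test around an empirical fact: in applications such as face recognition [2], some codeword is usually close to $x$. They evaluated the test on the *leave-one-out problems* of a data set, in which each of $n$ vectors is encoded using the other $n-1$. The same $n$ problems are the main step of sparse subspace clustering [3].

In these settings the target and the codewords are exchangeable. We ask what this guarantees. How few codewords can a test keep, whatever the data, and how quickly can it find them?

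Earlier work does not answer these questions. The SAFE rule [4], the dome test and their refinements [5, 6] examine every codeword, so the leave-one-out problems cost $\Omega(n^2)$. Duality gap tests [7] eventually isolate the active codewords, but at a rate that depends on a margin. Joint tests [8] can reject many codewords at once, but give no bound on how many remain. For arbitrary data, the best bounds we know come from data structures for linear programming queries [9]. For $p\ge4$ these take $m^{1-\Theta(1/p)}$ time per query with near-linear storage, and $n^{2-\Theta(1/p)}$ time for $n$ queries on $n$ vectors.

We introduce the *first-hit test*. In any data set, it keeps each codeword in at most $(C/\lambda)^{(p+1)/2}$ of the leave-one-out problems, and its output is valid along the whole regularization path down to $\lambda$. For exchangeable targets it lowers the two time bounds above to $O(\log m)$ and $O(n\log n)$. We also bound the performance of the dome test on high dimensional data of low intrinsic dimension.

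The first codeword to enter the lasso path is the nearest neighbor of $x$, and our results extend three facts about nearest neighbors to the rest of the path. These are Stone's lemma that a point is the nearest neighbor of boundedly many others [10], Vaidya's $O(n\log n)$ algorithm for all nearest neighbors [11], and Clarkson's analysis of exchangeable queries [12]. We use an empty ball description of the active set. A related link between sparse codes and Delaunay cells appears in [13]. The exponent $p/2$ comes from using a grid of spacing $\sqrt\lambda$ to resolve a gap of size $\lambda$, a device due to Dudley [14].

In §2 we describe the active set geometrically. The test and its execution are the subject of §3. Lower bounds are proved in §4, and §5 concludes.

## 2. PRELIMINARIES

Norms are Euclidean. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Call $\mathcal P=\{\pm b_i\}_{i=1}^m$ the *pool*, and let $\alpha$ be the distance from $x$ to $\mathcal P$.

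The dual solution $\theta$ of (1) is the projection of $x/\lambda$ onto

$$\mathcal F=\{\theta:\ \theta^Tb\le1\ \text{ for all } b\in\mathcal P\}. \tag{2}$$

A vector $w$ and a point $\theta\in\mathcal F$ are primal and dual solutions if and only if (see [5])

$$x=\sum_i w_ib_i+\lambda\theta,\qquad \theta^Tb_i=\operatorname{sign}w_i\ \text{ whenever } w_i\ne0. \tag{3}$$

We call $b\in\mathcal P$ *active* if $\theta^Tb=1$ for the dual solution $\theta$ at some parameter $\lambda'\ge\lambda$. A test is *safe* if it keeps $b_i$ whenever $b_i$ or $-b_i$ is active. In the language of [1], it complies with the core rejection test at every $\lambda'\ge\lambda$. The codewords kept by a safe test give the same solutions as the full dictionary [5].

Projection onto (2) is an LP-type problem of combinatorial dimension at most $p$. Hence a reduced problem with $m'$ codewords can be solved exactly in $2^{O(p)}(m'+1)$ expected time [15].

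Because the codewords have unit norm, an active codeword lies on an empty sphere, and the target lies well inside that sphere.

**Lemma 1.** *Let $b$ be active, with corresponding dual solution $\theta$, and set $R=\|b-\theta\|$. Then*

$$\|y-\theta\|\ge R\ \text{ for all } y\in\mathcal P\cup\{-x\},\qquad \|x-\theta\|^2\le(1-\lambda)R^2. \tag{4}$$

*Consequently $\|x-b\|\le 2R\le4\alpha/\lambda$.*

*Proof.* Since $\theta^Tb=1$, we have $R^2=\|\theta\|^2-1$. So every unit vector $y$ satisfies

$$\|y-\theta\|^2=R^2+2(1-\theta^Ty). \tag{5}$$

This gives the first claim for $y\in\mathcal P$.

The unit vector $x$ belongs to $\mathcal F$. The variational inequality for projections, also used in [6], therefore gives $(x-\lambda'\theta)^T(x-\theta)\le0$. Equivalently,

$$\theta^Tx\ge1+\frac{\lambda'}{1+\lambda'}R^2.$$

By (5), $\|-x-\theta\|\ge R$ and $\|x-\theta\|^2\le R^2(1-\lambda')/(1+\lambda')\le(1-\lambda)R^2$. Finally, $\alpha\ge R-\|x-\theta\|\ge\lambda R/2$. ∎

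Repeated codewords are stored and counted once. If $x\in\mathcal P$, Lemma 1 shows that $x$ is the only active vector, and one search of the dictionary settles the problem. We set such problems aside and assume $\alpha>0$.

For a data set $b_1,\dots,b_n$, the $j$-th leave-one-out problem has target $b_j$ and uses the other vectors as codewords. Suppose $(x,b_1,\dots,b_m)$ is exchangeable, for example independent and identically distributed. Given the unordered collection of these $n=m+1$ vectors, problem (1) is a uniformly random leave-one-out problem. So a bound on the leave-one-out average that holds for every data set is also a bound in expectation.

## 3. THE FIRST-HIT TEST

Around each codeword we grow a fixed collection of balls and record the first data point that each one meets. We will show that if the codeword is active, then one of the balls meets $x$ first. The next lemma supplies that ball.

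**Lemma 2.** *Let $b$ be active and $d=\|x-b\|$. There is a point $q$, with $\rho:=\|q-x\|\le d/4$, such that for every $y\in\mathcal P\cup\{-x\}$,*

$$\|y-z\|^2\ge\|x-z\|^2+\lambda d^2/8-2\|z-q\|^2\qquad(z\in\mathbb R^p), \tag{6}$$

$$\|y-b-t(q-b)\|\ge t\big(\rho+d\sqrt{\lambda/8}\,\big)\qquad(0<t\le 1/2). \tag{7}$$

*Proof.* Take $\theta$ and $R$ from Lemma 1. Put $\gamma=d/(4R)\le1/2$ and $q=(1-\gamma)x+\gamma\theta$. Then $\rho=\gamma\|x-\theta\|\le d/4$. By (4) and $R\ge d/2$,

$$\begin{aligned}\|y-q\|^2-\|x-q\|^2&=(1-\gamma)\|y-x\|^2+\gamma\big(\|y-\theta\|^2-\|x-\theta\|^2\big)\\&\ge\tfrac12\|y-x\|^2+\lambda d^2/8.\end{aligned}$$

Replacing $q$ by $z$ adds $-2(z-q)^T(y-x)$ to the left side. This term is at least $-2\|z-q\|^2-\frac12\|y-x\|^2$, which proves (6).

For (7), translate so that $b=0$, and let

$$\pi(u)=R^2-\|u-\theta\|^2=2\theta^Tu-\|u\|^2.$$

Let $\|u-q\|\le\rho$. Then $\|u-\theta\|\le\|x-\theta\|$, so $\pi(u)\ge\lambda R^2$. Also $\|u\|\ge d-2\rho\ge d/2$. Hence

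$$\pi(tu)=t\pi(u)+t(1-t)\|u\|^2\ge t\big(\lambda R^2+d^2/8\big)\ge2tRd\sqrt{\lambda/8}.$$

It follows that $R-\|tu-\theta\|\ge\pi(tu)/(2R)\ge td\sqrt{\lambda/8}$. Since $\|y-\theta\|\ge R$, the point $y$ is at least this far from the ball with center $tq$ and radius $t\rho$. This is (7). ∎

Both (6) and (7) tolerate an error of order $d\sqrt\lambda$ in $q$. So $q$ can be taken from a coarse grid.

A *scale* is a number $2^l$ with $l\in\mathbb Z$. Choose scales $K$ and $\delta$ with

$$\sqrt p\le K<2\sqrt p,\qquad \sqrt\lambda/40<\delta\le\sqrt\lambda/20.$$

For a scale $t$, a *$t$-cube* is a half-open cell of the lattice $(t/K)\mathbb Z^p$. Its diameter is at most $t$. Let $[y]_t$ be the lowest corner of the $t$-cube containing $y$. By comparing volumes, a ball of radius $a\ge t$ meets at most $(Ca/t)^p$ such cubes.

A *template* is a pair $\tau=(v,r)$ with

$$v\in(\delta/K)\mathbb Z^p,\quad r\in\delta\mathbb Z,\quad 0<r\le1,\quad r+1/4\le\|v\|\le3.$$

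The number $T$ of templates is at most $(C/\delta)^{p+1}\le(C/\lambda)^{(p+1)/2}$.

The *probe* of $(b,\tau)$ at scale $s$ is $z=[b]_{\delta s}+sv$. It is a corner of a $\delta s$-cube. A point $y$ *hits* $(b,\tau)$ at scale $s$ if

$$D_s(z,y):=\big\|z-[y]_{\delta^2s}\big\|\le rs.$$

By the triangle inequality, a hit implies

$$s/8\le\|y-b\|\le5s. \tag{8}$$

So $b$ never hits $(b,\tau)$, and any other point hits it at no more than six scales. The *time* of a hit is the pair $(s,D_s(z,y))$. Times are ordered lexicographically, with smaller scales first. Let $h(b,\tau)$ be the earliest time of a hit by a point of $\mathcal P$, or $\infty$ if there is none.

**First-hit test.** *Keep $b\in\mathcal P$ if, for some template $\tau$, the target $x$ hits $(b,\tau)$ strictly before $h(b,\tau)$.*

In that case we say that $x$ *wins* $(b,\tau)$.

**Lemma 3.** *Let $b$ be active, and let $s$ be the scale with $s\le\|x-b\|<2s$. For some template $\tau$, the target $x$ hits $(b,\tau)$ at scale $s$, and this hit is strictly earlier than every hit by a point of $\mathcal P\cup\{-x\}$.*

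*Proof.* Take $d$, $q$ and $\rho$ from Lemma 2. Let $v=[(q-b)/s]_\delta$, and let $r$ be the multiple of $\delta$ with

$$\rho/s+3\delta\le r<\rho/s+4\delta.$$

Then $r\le1$, $\|v\|\le 5/2+\delta\le3$, and $\|v\|-r\ge(d-2\rho)/s-5\delta\ge1/4$. So $\tau=(v,r)$ is a template. At each scale $ts$, its probe is within $2\delta ts$ of $b+t(q-b)$.

Let $z$ be the probe at scale $s$. Then $D_s(z,x)\le\rho+3\delta s\le rs$, so $x$ hits. Now fix $y\in\mathcal P\cup\{-x\}$.

Consider a smaller scale $ts$, with probe $z'$. We have $t\le1/2$ and $\sqrt{\lambda/8}\ge7\delta$, so (7) gives

$$D_{ts}(z',y)\ge ts\,(\rho/s+7\delta-3\delta)>r\,ts.$$

Thus $y$ does not hit at any scale below $s$.

At scale $s$, (6) and $\lambda\ge400\delta^2$ give $\|y-z\|^2\ge\|x-z\|^2+42\delta^2s^2$. Since $\|x-z\|\le s$, this implies $\|y-z\|>\|x-z\|+2\delta^2s$. Rounding moves each of $x$ and $y$ by at most $\delta^2s$, so $D_s(z,y)>D_s(z,x)$. ∎

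**Theorem 1.** *The first-hit test is safe. In every data set of unit vectors, it keeps each codeword in at most*

$$2T\le(C/\lambda)^{(p+1)/2}$$

*of the leave-one-out problems. If $(x,b_1,\dots,b_m)$ is exchangeable, the expected number of pairs won by $x$, and hence of codewords kept, is at most $2T$.*

*Proof.* Safety follows from Lemma 3. Whether and when $y$ hits $(b,\tau)$ depends only on $y$, $b$ and $\tau$. Suppose two targets $b_j$ and $b_k$ both won $(b,\tau)$. Each lies in the pool of the other, so each would hit strictly before the other, which is impossible. Thus every pair is won in at most one problem.

A codeword has two signs and so has $2T$ pairs. There are at most $2nT$ pairs in all, so the average number won per problem is at most $2T$. ∎

### 3.1. Executing the test

We count real arithmetic operations, together with the floor and binary logarithm operations customary for quadtrees. Write

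$$\Gamma=(C/\lambda)^{p/2+1}.$$

Increasing $C$ lets $\Gamma$ absorb any factor $2^{O(p)}\log^{O(1)}(1/\delta)$ that multiplies $\delta^{-(p+1)}$.

We use two results of Har-Peled and Mendel [17]. For $N$ points in $\mathbb R^p$, each of the following has size $2^{O(p)}N$ and can be built in $2^{O(p)}N\log N$ expected time.

- **(F1)** A structure that returns the distance from a query to the point set, within a factor of 2, in $2^{O(p)}\log N$ time.
- **(F2)** A list of pairs such that for any distinct points $b,y$ of the set, some listed pair $(u,u')$ has $\|b-u\|,\|y-u'\|\le\|b-y\|/4$. These are representatives of a well-separated pair decomposition [16].

We also sort the points in quadtree order. The points in any cube then form an interval, which can be found by binary search.

Let $N_s$ be the number of occupied $s$-cubes. It is monotone in $s$ and lies between $1$ and $N$. By telescoping, for every integer $g\ge1$,

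$$\sum_{\text{scales }s}\big(N_{2^{-g}s}-N_s\big)\le gN. \tag{9}$$

**Lemma 4.** *For any set $\mathcal P$ of $N$ unit vectors, all times $h(b,\tau)$, each finite one with a point attaining it, can be computed in $\Gamma N\log N$ expected time.*

*Proof.* Call an $s$-cube *busy* if it contains a point $b$ for which some $y\in\mathcal P$ satisfies (8). Hits at scale $s$ occur only for points $b$ in busy $s$-cubes. For such $b$ and $y$, the pair given by (F2) has $s/16\le\|u-u'\|\le8s$ and $\|b-u\|\le2s$. Each listed pair thus accounts for $O(1)$ scales and $2^{O(p)}$ cubes. So we can list a family $\mathcal U$ of $2^{O(p)}N$ occupied cubes that includes all busy cubes.

Let $U\in\mathcal U$ be an $s$-cube. Consider the $s$-cubes within distance $5s$ of $U$, and let $n_U$ be the number of occupied $\delta^2s$-cubes inside them. By (8), these contain every point that can hit, at scale $s$, a pair $(b,\tau)$ with $b\in U$.

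The probes of all such pairs lie among $(C/\delta)^p$ lattice points. For each of these lattice points $z$, minimize $D_s(z,\cdot)$ by trying all $n_U$ small cubes, and store the minimum and a minimizing point in a table.

Points in the same $\delta s$-cube $Q\subset U$ have the same probes at scale $s$. So for each occupied $Q$ and each $\tau$, one table lookup gives the earliest hit at that scale, if there is one. There are at most $n_U$ cubes $Q$. The work for $U$ is therefore at most $n_U(C/\delta)^{p+1}\log N$.

To sum the $n_U$, write the number of occupied $\delta^2s$-cubes in an occupied $s$-cube as one plus an excess. By (9), the excesses over all cubes and scales total at most $2N\log_2(1/\delta)$. Each $s$-cube is within $5s$ of $2^{O(p)}$ others. Hence

$$\sum_{U\in\mathcal U}n_U\le2^{O(p)}\big(|\mathcal U|+N\log(1/\delta)\big)\le2^{O(p)}N\log(1/\delta).$$

Finally, the cubes $Q$ form a forest under inclusion. For each $\tau$, one pass down this forest gives every $b$ the hit recorded in the smallest cube that contains $b$ and has a hit. Its time is $h(b,\tau)$. ∎

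**Theorem 2.** *(a) For every data set of $n$ unit vectors, all $n$ leave-one-out problems can be safely screened, keeping at most $2nT$ codewords in total, and solved exactly, in $\Gamma n\log n$ expected time.*

*(b) Every dictionary of $m$ unit vectors can be preprocessed, in $\Gamma m\log m$ expected time and $\Gamma m$ space, into a structure that safely screens and exactly solves (1) for every target $x$. If $(x,b_1,\dots,b_m)$ is exchangeable, the expected time for $x$ is at most $\Gamma\log m$.*

*In both parts the problems may be solved at any parameter $\lambda'\ge\lambda$.*

*Proof.* (a) Apply Lemma 4 to $\{\pm b_j\}_{j=1}^n$. If the point recorded for $(b,\tau)$ is $b_j$ and $b\ne-b_j$, keep $b$ in problem $j$. By Lemma 3, if $b$ is active in problem $j$, then $b_j$ is the unique earliest point for some $(b,\tau)$. So the lists are safe. Their total length is at most $2nT$, and solving the reduced problems takes $2^{O(p)}nT$ expected time.

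(b) Build (F1) and compute $h$ by Lemma 4. For each $\tau$, store $h(\cdot,\tau)$ in quadtree order in a range-maximum tree. Given a cube and a time, this tree lists the points of the cube with later $h(\cdot,\tau)$. The cost is $O(\log m)$, plus $O(\log m)$ per point listed.

Call an $s$-cube $U$ *split* if it contains two or more occupied $\delta s$-cubes $Q$. A probe position $z$, a radius $r$ and a cube $Q$ determine at most one template $\tau$. For each split $U$ and each $(z,r)$, store the cubes $Q\subset U$ for which this template exists, in decreasing order of $\max_{b\in Q}h(b,\tau)$. By (9), split cubes contain $O(m\log(1/\delta))$ such cubes $Q$ over all scales. Each lies on $T$ lists, so the time and space bounds hold.

Given $x$, use (F1) to find $O(\log(1/\delta))$ scales that include all those in $(\alpha/2,\,4\alpha/\lambda]$. At each such scale $s$, go through the $s$-cubes $U$ within $5s$ of $x$. For each $U$, go through the $(C/\delta)^{p+1}$ possible pairs $(z,r)$.

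If $D_s(z,x)\le rs$, list all pairs $(b,\tau)$ with $b\in U$, probe $z$, radius $r$, and $h(b,\tau)$ later than $(s,D_s(z,x))$. If $U$ is not split, this takes one range query. If $U$ is split, scan its stored list, making one range query per cube, and stop at the first cube that yields nothing.

Every listed pair is won by $x$, and each is listed at most six times. By Lemmas 1 and 3, every active vector is listed. Apart from the cost per listed pair, the search takes $\Gamma\log m$ time. By Theorem 1, an exchangeable target lists $O(T)$ pairs in expectation. Listing them and solving the reduced problem also fit within $\Gamma\log m$. ∎

### 3.2. The dome test on data of low intrinsic dimension

The image data used in [1] have large $p$. For such data it is natural to measure dimension intrinsically. A set has *doubling dimension* at most $k$ if each of its balls is covered by $2^k$ balls of half the radius. A ball of radius $a\ge t$ then contains at most $(Ca/t)^k$ points that are pairwise at least $t$ apart.

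Let $b_*\in\mathcal P$ be nearest to $x$, and let $\lambda_{\max}=x^Tb_*$. If $\lambda>\lambda_{\max}$, all codewords can be rejected. Otherwise the dome of [1] is

$$\mathcal G=\{\theta:\ \|\theta-x/\lambda\|\le1/\lambda-1/\lambda_{\max},\ \ b_*^T\theta\le1\},$$

and the dome test keeps $b$ when $\theta^Tb\ge1$ for some $\theta\in\mathcal G$. The next result combines this geometry with the packing argument of [12] and the net search of [18].

**Theorem 3.** *Let $(x,b_1,\dots,b_m)$ be exchangeable. Suppose these vectors and their negatives always form a set with doubling dimension at most $k$ and minimum distance at least $2^{-L}$, where $k,L\ge1$. Then, for any $p$, the dome test keeps at most $(C/\lambda)^kL$ codewords in expectation. After preprocessing the dictionary, it can be executed with $(C/\lambda)^kL^2$ correlations in expectation.*

*Proof.* The dome is at most a half ball, and its base has radius

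$$r_0=\sqrt{1/\lambda_{\max}^2-1}\,(\lambda_{\max}/\lambda-1)\le\alpha/\lambda.$$

So its diameter is at most $2\alpha/\lambda$. It contains $x/\lambda_{\max}$, which is within $\alpha/\lambda$ of $b_*$. If $\theta\in\mathcal G$ and $\theta^Tb\ge1\ge\theta^Tb_*$, then $\|\theta-b\|\le\|\theta-b_*\|\le3\alpha/\lambda$. Hence every kept vector is within $7\alpha/\lambda$ of $x$.

Now consider the leave-one-out problems, and let $\alpha_j$ be the value of $\alpha$ in problem $j$. Fix $b$ and $A\ge1$. The targets $b_j$ with $\alpha_j\in[s,2s)$ and $\|b_j-b\|\le A\alpha_j$ are $s$-separated and lie within $2As$ of $b$. There are at most $(CA)^k$ of them, and $O(L)$ scales $s$ occur. Averaging over the problems gives

$$\mathbb E\,\big|\{b\in\mathcal P:\ \|b-x\|\le A\alpha\}\big|\le(CA)^kL. \tag{10}$$

This proves the first claim.

For the second, store nested maximal $t$-separated subsets of $\mathcal P$ for $t=4,2,\dots,2^{-L}$. Give each point at scale $t/2$ a parent at scale $t$ within distance $t$. A point at scale $t$ then has $2^{O(k)}$ children, and all its descendants are within $2t$ of it.

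Descend this tree. At scale $t$, examine the children of the retained points. Let $\hat\alpha$ be the least distance to $x$ seen so far, and retain the points within $7\hat\alpha/\lambda+2t$ of $x$.

Since $\hat\alpha\ge\alpha$, all ancestors of points within $7\alpha/\lambda$ of $x$ are retained. In particular $\hat\alpha\le\alpha+2t$, so the retained points lie within $23\max(\alpha,t)/\lambda$ of $x$. When $t\ge\alpha$ there are at most $(C/\lambda)^k$ of them. When $t<\alpha$ they are counted by (10). Summing over $O(L)$ scales gives the bound. It remains to apply the dome test to the points retained at the last scale. ∎

The dome test has no bound independent of $L$, even for $p=3$. Fix $\lambda<1/2$ and take

$$b_j=\big(\epsilon^ju_j,\ \sqrt{1-\epsilon^{2j}}\,\big),\qquad j=1,\dots,n,$$

where the $u_j\in\mathbb R^2$ are unit vectors with $u_j^Tu_{j+1}=1/2$. Let $\epsilon\to0$. For $x=b_j$ with $j<n$ we have $b_*=b_{j+1}$, and for $i\ge j+2$,

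$$x^Tb_i=\lambda_{\max}-\big(\tfrac12+o(1)\big)\epsilon^{2j+1}.$$

By Theorem 1 of [1], with $t=b_*^Tb_i$, rejecting $b_i$ requires $x^Tb_i$ to be less than

$$(\lambda_{\max}-\lambda)t+\lambda-\lambda r_0\sqrt{1-t^2}=\lambda_{\max}-\big(1-\lambda+o(1)\big)\epsilon^{2j+1}.$$

This fails for small $\epsilon$. So the dome test keeps about half of the dictionary on average, while the first-hit test keeps $O(\lambda^{-2})$ codewords.

## 4. LOWER BOUNDS

Let $\lambda\le1/6$. Our constructions use unit vectors $g_1,g_2,\dots$ satisfying

$$|g_i^Tg_j|\le1-3\lambda\qquad(i\ne j). \tag{11}$$

This only requires a separation of order $\sqrt\lambda$. We place a target close to each $g_j$ and tilt it slightly toward one cluster of codewords. Every target is then forced to use the cluster. A small perturbation makes the choice within the cluster solve a maximum inner product problem.

For a unit vector $g$ and a vector $z\perp g$, let

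$$\Phi(z,g)=\frac{2z+(1-\|z\|^2)g}{1+\|z\|^2}.$$

This is a unit vector, and it is rational when $z$ and $g$ are.

**Lemma 5.** *Write $\mathbb R^p=\mathbb R^\ell\oplus\mathbb Re\oplus\mathbb R^k$, where $e$ is a coordinate vector. Let $y_1,\dots,y_n,u_1,\dots,u_n\in\mathbb Z^\ell$ have norms at most $M$, where $M\ge1$. Let $g_1,\dots,g_n\in\mathbb R^k$ satisfy (11). Put $\eta=\lambda^2/(C_0M^2)$ for a sufficiently large absolute constant $C_0$, and form the data set*

$$c_i=\Phi(\eta^2y_i,e),\qquad x_j=\Phi(\eta u_j+\lambda e,\,g_j),\qquad g_j\qquad(1\le i,j\le n).$$

*Every solution of the leave-one-out problem with target $x_j$ puts nonzero weight on some $c_i$, and every such $i$ maximizes $u_j^Ty_i$.*

*Proof.* In block coordinates,

$$c_i=\big(2\eta^2y_i+O(\eta^6M^3),\ 1-O(\eta^4M^2),\ 0\big),\qquad x_j=(\kappa_j\eta u_j,\ \kappa_j\lambda,\ \beta_jg_j),$$

with $\kappa_j\in[3/2,2]$ and $\beta_j\in[1/2,1]$.

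First restrict the dictionary to $c_1,\dots,c_n$ and $g_j$. Take any solution, and let $w_i$ be the weight of $c_i$. Since $g_j$ is orthogonal to every $c_i$ and $\beta_j>\lambda$, the dual solution has the form $\theta=(\zeta,t,g_j)$.

Comparison with $w=0$ gives $\sum_i|w_i|\le1/(2\lambda)$, and $0\in\mathcal F$ gives $\|\theta\|\le1/\lambda$. By (3), $\zeta=\kappa_j\eta u_j/\lambda+O(\eta^2M/\lambda^2)$. Therefore

$$\theta^Tc_i=t+\frac{2\kappa_j\eta^3}{\lambda}\,u_j^Ty_i+O(\eta^4M^2/\lambda^2). \tag{12}$$

For large $C_0$, the error term is smaller than $\eta^3$, and every $\theta^Tc_i$ is within $0.1$ of $t$. Feasibility then gives $|t|\le1.1$.

Some $w_i$ is nonzero, since otherwise (3) would give $t=\kappa_j\ge3/2$. Also $t>0$. Otherwise every nonzero $w_i$ would have $\theta^Tc_i=-1$ and be negative, and the $e$-coordinate of (3) would force $t>0$.

So $w_i\ne0$ implies $\theta^Tc_i=1=\max_{i'}\theta^Tc_{i'}$. The numbers $u_j^Ty_i$ are integers, and their coefficient in (12) is at least $18\eta^3$. Hence $i$ maximizes $u_j^Ty_i$.

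It remains to restore the other codewords. For $i\ne j$, (11) gives $|\theta^Tg_i|<1$ and

$$|\theta^Tx_i|\le O(\eta^2M^2/\lambda)+2.2\lambda+1-3\lambda<1.$$

So $\theta$ is also the dual solution of the full problem. By (3), the restored codewords have zero weight in every solution. ∎

We use two consequences of the strong exponential time hypothesis (SETH), taken for randomized algorithms. Both concern computing $\max_{i,j}u_j^Ty_i$ for two sets of $n$ vectors in $\mathbb Z^\ell$.

- **(H1)** For some $\ell=2^{O(\log^*n)}$ and entries of $O(\log n)$ bits, this requires $n^{2-o(1)}$ time [19].
- **(H2)** For each $\epsilon>0$ there is an $A$ such that it cannot be done in $O(n^{2-\epsilon})$ time with $\ell=A\log n$ and entries in $\{-1,0,1\}$. This is the hardness of orthogonal vectors [20], with one of the sets negated.

**Theorem 4.** *(a) Let $p\ge5$ and $\lambda\le1/6$. For all large $n$ there is a data set of $n$ vectors on which every safe test keeps, on average, at least $(c/\lambda)^{p/2-2}$ codewords per leave-one-out problem.*

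*(b) Assume SETH, and let $a,a'\ge0$ and $A\ge1$ be constants with $a+2a'<2$. No algorithm solves all $n$ leave-one-out problems in $O\big(n^a(A/\lambda)^{a'p}\big)$ time.*

*(c) Assume SETH, and fix a rational $\lambda\le1/6$. For each $\epsilon>0$ there is an $A$ such that no algorithm solves them in $O(n^{2-\epsilon})$ time for $p\le A\log n$.*

*Parts (b) and (c) hold on a word RAM, for rational inputs with $O(\log n)$-bit entries, even if only the support of one solution per problem is required.*

*Proof.* (a) Write $\mathbb R^p=\mathbb R^2\oplus\mathbb Re\oplus\mathbb R^{p-3}$. Take a maximal family $g_1,\dots,g_J$ in $\mathbb R^{p-3}$ satisfying (11). The caps of radius $\sqrt{6\lambda}$ about the points $\pm g_j$ cover the unit sphere of that space, so $J\ge(c/\lambda)^{(p-4)/2}$.

Let $n\ge4J$, and let $y_1,\dots,y_{n-2J}$ be equally spaced on the unit circle of $\mathbb R^2$. The data set consists of

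$$c_i=\tfrac35y_i+\tfrac45e,\qquad x_j=2\lambda e+\sqrt{1-4\lambda^2}\,g_j,\qquad g_j.$$

For the target $x_j$, put $\theta=\frac54e+g_j$. Then $\theta^Tg_j=1$ and $\theta^Tc_i=1$ for all $i$. For $i\ne j$ we have $|\theta^Tg_i|<1$ and $|\theta^Tx_i|\le2.5\lambda+1-3\lambda<1$.

Moreover, $x_j-\lambda\theta$ is a positive combination of $e$ and $g_j$, and $e$ is a positive multiple of $\sum_ic_i$. By (3), $\theta$ is the dual solution. So each of at least $n/2$ codewords is active in $J$ problems, and the average number kept is at least $J/2$.

(b) Take an instance from (H1), with an integer norm bound $M=n^{O(1)}$. Let $k=\lceil\log\log n\rceil$, so that $p=\ell+1+k=(1+o(1))k$. Put

$$G=\lceil n^{1/(k-1)}\rceil,\qquad \sigma=1/(3kG),\qquad \lambda=\sigma^2/3.$$

Choose distinct $z_1,\dots,z_n\in\sigma\{1,\dots,G\}^{k-1}$. Let $g_j=\Phi(z_j,g)$, where $g$ is the last coordinate vector of $\mathbb R^k$. Since $\|z_j\|\le1/3$,

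$$g_i^Tg_j=1-\frac{2\|z_i-z_j\|^2}{(1+\|z_i\|^2)(1+\|z_j\|^2)}\in[0,\,1-\sigma^2]\qquad(i\ne j).$$

So (11) holds. Also $(A/\lambda)^{p/2}=(O(kG))^p=n^{1+o(1)}$.

The data set of Lemma 5 is built in $n^{1+o(1)}$ time. The supposed algorithm finds its supports in $n^{a+2a'+o(1)}$ time, and by Lemma 5 these reveal a maximizer for every $u_j$. This contradicts (H1).

(c) Take an instance from (H2). Let $k=O(\log n)$ be a sufficiently large perfect square, and draw the $g_j$ uniformly from $\{\pm1/\sqrt k\}^k$. By Hoeffding's inequality, with high probability $|g_i^Tg_j|\le1/2$ for all $i\ne j$. This gives (11), and Lemma 5 applies as before. ∎

## 5. CONCLUSION

We have shown that exchangeability of the target and the codewords is enough to make safe screening effective. For fixed $p$ and $\lambda$, the first-hit test keeps a bounded number of codewords on average, on every data set. It yields exact lasso solutions in logarithmic expected time per problem.

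The lower bounds show how far this can go. The exponent $p/2$ cannot be reduced in the number of codewords kept, nor, under SETH, in the running time. For fixed $\lambda\le1/6$, the leave-one-out problems take $n^{1+o(1)}$ time when $p=o(\log n)$, and under SETH they need $n^{2-o(1)}$ time when $p/\log n\to\infty$. In higher dimensions some further structure is therefore needed. Theorem 3 shows that low doubling dimension with finite precision is sufficient, and that the dome test already exploits it.

Our results are theoretical. The constants have not been optimized, and we have not evaluated the first-hit test experimentally.

## 6. REFERENCES

[1] Z. J. Xiang and P. J. Ramadge, "Fast lasso screening tests based on correlations," in *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2012.

[2] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma, "Robust face recognition via sparse representation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 31, no. 2, 2009.

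[3] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 35, no. 11, 2013.

[4] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," arXiv:1009.3515, 2010.

[5] Z. J. Xiang, Y. Wang, and P. J. Ramadge, "Screening tests for lasso problems," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 39, no. 5, 2017.

[6] J. Liu, Z. Zhao, J. Wang, and J. Ye, "Safe screening with variational inequalities and its application to lasso," in *International Conference on Machine Learning*, 2014.

[7] O. Fercoq, A. Gramfort, and J. Salmon, "Mind the duality gap: Safer rules for the lasso," in *International Conference on Machine Learning*, 2015.

[8] C. Herzet and A. Drémeau, "Joint screening tests for lasso," in *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2018.

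[9] J. Matoušek, "Linear optimization queries," *Journal of Algorithms*, vol. 14, 1993.

[10] C. J. Stone, "Consistent nonparametric regression," *Annals of Statistics*, vol. 5, 1977.

[11] P. M. Vaidya, "An $O(n\log n)$ algorithm for the all-nearest-neighbors problem," *Discrete & Computational Geometry*, vol. 4, 1989.

[12] K. L. Clarkson, "Nearest neighbor queries in metric spaces," *Discrete & Computational Geometry*, vol. 22, 1999.

[13] A. Tasissa, P. Tankala, J. M. Murphy, and D. Ba, "K-deep simplex: Manifold learning via local dictionaries," *IEEE Transactions on Signal Processing*, vol. 71, 2023.

[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[15] J. Matoušek, M. Sharir, and E. Welzl, "A subexponential bound for linear programming," *Algorithmica*, vol. 16, 1996.

[16] P. B. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields," *Journal of the ACM*, vol. 42, 1995.

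[17] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM Journal on Computing*, vol. 35, 2006.

[18] R. Krauthgamer and J. R. Lee, "Navigating nets: Simple algorithms for proximity search," in *ACM-SIAM Symposium on Discrete Algorithms*, 2004.

[19] L. Chen, "On the hardness of approximate and exact (bichromatic) maximum inner product," in *Computational Complexity Conference*, 2018.

[20] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoretical Computer Science*, vol. 348, 2005.
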